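# A Black-Box Reduction from Arbitrary I.I.D. Additive Noise to Bounded Noise in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which a sub-exponential reward of known scale, possibly adversarial, is observed through additive i.i.d. noise that is independent of the action and of that reward. The noise law is unknown and arbitrary: no moment, tail bound, symmetry or density is assumed.

We construct a filter that needs only the horizon $T$ and a failure level $\delta$. After a pilot phase, it turns each observation into a value in $\{-M,M\}$, in one pass with $\mathcal O(\log T)$ numbers of state. Up to an additive $\delta$, every event is at most twice as likely as it would be if these values were unbiased for the mean rewards plus one constant offset. With probability $1-\delta$, we have $M\le H\operatorname{polylog}(T/\delta)$, where the width $H$ is finite for every noise law. The pilot lasts at most $M^2$ rounds.

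Hence every algorithm that tolerates bounded centred noise and an unknown constant offset keeps its guarantee, at noise level $M$. This gives $\widetilde{\mathcal O}(\sqrt T)$ regret for linear bandits with adversarial contexts, for adversarial contextual bandits with finitely many policies, and for tabular reinforcement learning. The factor $H$, a logarithmic loss, and the assumption of a fixed noise law are each necessary in the worst case.

## 1 Introduction

A learner interacts with an environment for $T$ rounds. In round $t$ it sees a context or state, chooses an action, and observes

$$r_t=X_t+\xi_t. \tag{1}$$

The *clean reward* $X_t$ is light-tailed, and its law may depend on the action and on the entire history. The noise $\xi_t$ is an independent draw from a fixed unknown law $\nu$. Since $r_t$ need not have a mean, regret is measured with the conditional means $\mu_t$ of the clean rewards.

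Anonymous [2026] studies the case $X_t=y_{k_t,t}^\top\theta_{k_t}$, with $K$ arms, $d$ features and Cauchy noise, where this benchmark is called location regret. That paper obtains $\widetilde{\mathcal O}(\sqrt{KT})$ regret under an excitation condition and $\widetilde{\mathcal O}(\sqrt{dK}\,T^{3/4})$ without one. It extends the first bound to symmetric noise with a known median slope. The larger question behind these results is how much structure, in the noise and in the reward model, is needed to learn without moments. We show that in model (1) the noise law needs no structure at all, and that it can be handled separately from the reward model.

Bounded scores cannot be used directly for this purpose. A Cauchy score, a sign or a clip has an expectation that is nonlinear in $X_t$. When clean rewards are random or vary over time, this distortion can reverse the ranking of two actions. We need a bounded transform of a single observation whose expectation is nearly *affine* in $X_t$, and we must learn it without ever seeing the noise alone.

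Three facts make this possible. First, the noise cancels in ratios of characteristic functions. Second, what remains is analytic, so its derivative at zero can be recovered from a few frequencies. Third, positive definiteness forces every characteristic function to be large at enough frequencies for this recovery to be stable (Lemma 1).

Our contributions, all under Assumptions 1 and 2 below, are the following.

- **A universal reduction.** One filter makes the noisy interaction close, in likelihood ratio, to an interaction with bounded centred noise and a constant offset (Theorem 1). High-probability guarantees transfer, as do bounds on expected nonnegative regret (Corollary 1).
- **Any fraction of outliers.** If an interval of length $\sigma\ge1$ carries noise mass $p$, the loss is $\sigma\operatorname{poly}(1/p,\log(T/\delta))$. The learner knows neither $\sigma$ nor $p$ (Proposition 1).
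- **Regret bounds.** We obtain $\widetilde{\mathcal O}(\sqrt T)$ regret in several standard problems under every noise law (Corollary 2). This answers two open questions of Anonymous [2026]: the $T^{3/4}$ rate is not minimax, and arm-shared perturbations create no linear regret floor.
- **Limits.** Neither the linear dependence on the noise width nor a logarithmic loss can be removed in general. If the noise law may change between rounds, adversarial bandits have linear regret (Theorem 2).

### 1.1 Related work

Under a bounded $(1+\epsilon)$-th moment, minimax regret grows as $T^{1/(1+\epsilon)}$ [Bubeck et al., 2013, Shao et al., 2018]. Those lower bounds let the heavy tail depend on the action, so they do not conflict with our results.

The closest reduction is the mean-of-medians wrapper of Zhong et al. [2021]. It assumes symmetric noise with a known polynomial tail bound, and it repeats each action to form one filtered reward. Repetition is unavailable when contexts, states or rewards change every round. Dorn et al. [2025] treat symmetric noise in non-contextual stochastic bandits. Anonymous [2026] allows fresh contexts, using symmetry and a linear model.

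In robust statistics, our noise is called *oblivious*. Linear regression remains consistent under a large fraction of such outliers [d'Orsi et al., 2021], and Fourier methods have been used for mean estimation under related contamination [Kalavasis et al., 2026]. The closest statistical result is by Diakonikolas et al. [2023]. They estimate the difference of two means to accuracy $\eta$ under a common noise with an atom of mass $p$, using $\widetilde{\mathcal O}(\eta^{-5}(\mathcal O(1)/p)^{2/\eta})$ samples. Their clean variables need only bounded variance. Under our stronger tail assumption, Theorem 1 and Hoeffding's inequality give $\widetilde{\mathcal O}(\eta^{-2}\operatorname{poly}(1/p))$ samples.

Several of our tools have known origins. Division by an empirical characteristic function is standard in deconvolution [Neumann, 1997]. Moitra and Saks [2013] and Polyanskiy and Wu [2019] construct estimators through convex duality and complex analysis. Lemma 1 combines Wiener's majorant argument [Shapiro, 1975] with the two-constants method [Ransford, 1995], applied over many scales in the spirit of Carleson and Totik [2004]. The final likelihood-ratio estimate is the composition argument of Dwork et al. [2010]. To our knowledge, Lemma 1 and the reduction are new.

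**Paper organization.** Section 2 gives the model and Section 3 the filter. Section 4 states the results, and Section 5 their limitations. The appendices contain the proofs.

## 2 Problem Setting

Let $\mathcal G_t$ be generated by everything that has happened up to and including the action of round $t$. Write $\mu_t=\mathbb E[X_t\mid\mathcal G_t]$.

**Assumption 1 (Light-tailed clean rewards).** *For every history and action, $\mathbb E[e^{|X_t|}\mid\mathcal G_t]\le3$.*

This covers $|X_t|\le1$ and, after rescaling, sub-exponential rewards of known scale. It implies $|\mu_t|\le\log3$.

**Assumption 2 (Common noise).** *There is a probability law $\nu$ on $\mathbb R$ such that each $\xi_t$ has law $\nu$ and is independent of $(\mathcal G_t,X_t)$.*

Let $\xi,\xi'$ be independent draws from $\nu$. Fix any $\varepsilon\in(0,1]$, and define the collision probability and the *width* of $\nu$ by

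$$q(\sigma)=\Pr(|\xi-\xi'|\le\sigma),\qquad H=\inf_{\sigma\ge1}\frac{\sigma}{q(\sigma)^{1+\varepsilon}}. \tag{2}$$

The width is finite for every law, because $q(\sigma)\to1$. For Cauchy noise of scale $\gamma$, it is at most $4\max\{1,2\gamma\}$. If an interval of length $\sigma\ge1$ has mass $p$, then $H\le\sigma p^{-2-2\varepsilon}$. The parameter $\varepsilon$ enters only the analysis.

Throughout, $T\ge3$, $\delta\in(0,1)$, and

$$\ell=\log(8T^2/\delta),\qquad n=\lceil\log T\rceil,\qquad \alpha_t=2\sqrt{\ell/t},\qquad I=(0,1/16].$$

Constants $C_\varepsilon$ depend only on $\varepsilon$ and may change between statements. The notation $\widetilde{\mathcal O}$ hides such constants and powers of logarithms of $T$, $1/\delta$, $K$ and $d$. We write $\operatorname{Log}$ for the principal logarithm.

## 3 The Phase Filter

Let $\varphi$ be the characteristic function of $\nu$, and define

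$$\psi_t(\omega)=\mathbb E[e^{i\omega X_t}\mid\mathcal G_t],\qquad \bar\psi_t=\frac1t\sum_{s\le t}\psi_s,\qquad \Phi_t(\omega)=\frac1t\sum_{s\le t}e^{i\omega r_s}.$$

Only $\Phi_t$ is observable, and it concentrates around $\varphi\bar\psi_t$. The conditional mean of $e^{i\omega r_t}/\Phi_{t-1}+\log\Phi_{t-1}$ is therefore close to

$$\big(\psi_t/\bar\psi_{t-1}+\log\bar\psi_{t-1}\big)+\log\varphi.$$

The bracket is analytic near zero, with derivative $i\mu_t$ there. The last term may be very irregular, but it does not depend on $t$. A fixed numerical differentiation formula thus returns approximately $\mu_t$ plus a constant.

A *rule* on frequencies $\omega_j\in I$ is a vector of real weights with

$$\sum_j\lambda_j f(\omega_j)=f'(0)\quad\text{for every odd polynomial } f \text{ of degree less than }2n. \tag{3}$$

These are $n$ linear equations. The pilot phase searches for a rule supported where the observed characteristic function is large.

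**Algorithm 1: Phase filter**

*Require:* horizon $T$, failure level $\delta$, and a base algorithm.

1. *Pilot.* For $t=1,2,\dots$, play any action, observe $r_t$, and draw $\omega_t$ uniformly from $I$. Stop when some rule on $\omega_1,\dots,\omega_t$ satisfies

$$|\Phi_t(\omega_j)|\ge20\alpha_t\ \text{ whenever }\lambda_j\ne0,\qquad \sum_{j:\lambda_j\neq0}\frac{|\lambda_j|}{|\Phi_t(\omega_j)|}\le\frac1{20\alpha_t}. \tag{4}$$

2. Set $t_0=t$ and $M=2\ell\sqrt{t_0}$. Keep such a rule with at most $n$ nonzero weights, discard the other frequencies, and store $v_j=\Phi_{t_0}(\omega_j)$. Start the base algorithm, giving it $M$ and the remaining horizon.

3. For $t=t_0+1,\dots,T$, play the base algorithm's action, observe $r_t$, and compute

$$u_t=\sum_j\lambda_j\operatorname{Im}\left[\frac{e^{i\omega_jr_t}}{\Phi_{t-1}(\omega_j)}+\operatorname{Log}\frac{\Phi_{t-1}(\omega_j)}{v_j}\right]. \tag{5}$$

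   If one of these logarithms is undefined or exceeds $1/2$ in modulus, set $u_t=0$ instead. Feed the base algorithm $Y_t=\pm M$, with probabilities $(1\pm u_t/M)/2$.

Appendix A.5 verifies that $|u_t|\le M/2$ always. If the pilot never stops, we put $t_0=T$ and $M=2\ell\sqrt T$.

**Computational footprint.** Test (4) is a linear program with $n$ equality constraints, so a basic optimal solution has at most $n$ nonzero weights. The pilot stores $t_0$ rewards and solves $t_0$ such programs. Afterwards the filter keeps $\mathcal O(\log T)$ real numbers and uses $\mathcal O(\log T)$ elementary operations per round.

## 4 Main Theoretical Results

The argument has three stages. A polynomial inequality shows that the pilot stops early. Analyticity shows that the bias of $u_t$ then decays as $t^{-1/2}$. The squares of these biases have a logarithmic sum, so the random rounding to $\pm M$ hides them from every base algorithm.

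### 4.1 Core guarantees under an arbitrary noise law

A characteristic function can vanish on whole intervals, and a bound on $H$ gives no control of its smoothness. The first lemma shows that the set where it is large still determines derivatives of polynomials stably.

**Lemma 1 (Bernstein inequality on the large values of a characteristic function).** *For every law $\nu$ and every $n\ge2$, there are $w_*,\kappa\in(0,1]$ with $w_*\kappa^2\ge1/(Hn^{C_\varepsilon})$ and the following property. If $f$ is an odd real polynomial of degree less than $2n$, and the set*

$$\{\omega\in I:\ |\varphi(\omega)|\ge\kappa,\ |f(\omega)|>1\}$$

*has Lebesgue measure at most $w_*\kappa^2$, then $|f'(0)|\le3/w_*$.*

Proof in Appendix A.2.

**Proposition 1 (Length of the pilot).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\sqrt{t_0}\le M\le M_*:=H\ell^{C_\varepsilon}.$$

Proof in Appendix A.3.

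**Proposition 2 (Bias of the filter).** *Under Assumptions 1 and 2, there is $c\in[-2,2]$, determined by $\nu$ and the pilot, such that with probability at least $1-\delta/2$,*

$$\big|\mathbb E[u_t\mid\mathcal G_t]-\mu_t-c\big|\le\frac14\sqrt{\frac{t_0}{t-1}}\qquad\text{for all }t_0<t\le T.$$

Proof in Appendix A.4.

**Theorem 1 (Reduction to bounded noise).** *Run Algorithm 1 with any base algorithm in any environment satisfying Assumptions 1 and 2. Let $\mathbb P$ be the law of the entire interaction, and let $c$ be as in Proposition 2. There is a law $\mathbb Q$, obtained by changing only the probabilities with which each $Y_t\in\{-M,M\}$ is drawn, such that*

$$\mathbb E_{\mathbb Q}[Y_t\mid\mathcal G_t]=\mu_t+c\qquad\text{for all }t>t_0,$$

*and*

$$\mathbb P(E)\le2\,\mathbb Q(E)+\delta\qquad\text{for every event }E. \tag{6}$$

Proof in Appendix A.5.

Under $\mathbb Q$ the feedback is exactly unbiased up to $c$, so the base algorithm needs no robustness to misspecification or corruption. Some offset is unavoidable, because moving a constant from $\xi_t$ to $X_t$ leaves the observations unchanged. If $\nu$ is known to be symmetric about zero, the offset can be removed (Remark 1, Appendix A.5).

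### 4.2 Consequences for regret

We consider problem classes in which the rounds remaining after any history form a problem of the same class. We also require each round to add at most $3$ to the regret. This holds whenever regret sums differences of mean rewards, since $2\log3<3$.

**Corollary 1 (Transfer of guarantees).** *Suppose the base algorithm has regret at most $R(M)$ with probability $1-\delta$, over at most $T$ rounds, whenever its feedback lies in $\{-M,M\}$ and has conditional mean $\mu_t+c$ for an unknown constant $|c|\le2$. Let $R$ be nondecreasing. Under Assumptions 1 and 2, Algorithm 1 has regret at most*

$$R(M_*)+3M_*^2$$

*with probability at least $1-4\delta$. If instead regret is nonnegative and $R(M)$ bounds its expectation, Algorithm 1 has expected regret at most $2R(M_*)+3M_*^2+6\delta T$.*

**Corollary 2 (Examples).** *Under Assumptions 1 and 2, the following regret bounds are attained without any knowledge of $\nu$. Bounds (a)–(d) hold with probability at least $1-4\delta$.*

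*(a) Linear rewards $X_t=y_{k_t,t}^\top\theta_{k_t}$ with adaptive adversarial contexts, where $\|y_{k,t}\|_2\le L$, $\|\theta_k\|_2\le S$ and $LS\le1$: location regret $\widetilde{\mathcal O}(Hd\sqrt{KT})$.*

*(b) The same model with an adaptive perturbation $|\zeta_t|\le\rho$ added to $X_t$, where $LS+\rho\le1$ and the conditional law of $\zeta_t$ does not depend on the arm drawn: location regret $\widetilde{\mathcal O}((H+\sqrt K)Kd\sqrt T)$.*

*(c) Adversarial contexts and rewards, with $K$ arms and $N\ge2$ comparison policies: $\widetilde{\mathcal O}(H\sqrt{KT\log N})$.*

*(d) A communicating MDP with $N$ states, $K$ actions and diameter $D$, whose rewards and transitions are independent given the state and action: $\widetilde{\mathcal O}(HDN\sqrt{KT})$.*

*(e) Stochastic $K$-armed bandits with gaps $\Delta_k$: expected regret $\widetilde{\mathcal O}\big(H^2\sum_{k:\Delta_k>0}1/\Delta_k\big)$.*

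Proofs in Appendix A.6.

For Cauchy noise, (a) matches the horizon dependence of the lower bound of Anonymous [2026, Theorem 2] up to logarithms. This settles the question in Remark 6 of that paper. Part (b) settles the arm-shared case of its Remark 10: the $\rho T$ term that is necessary for per-arm perturbations disappears.

### 4.3 Limits of any reduction

Here regret means $\max_k\mathbb E\sum_t(\mu_{k,t}-\mu_{k_t,t})$, where $\mu_{k,t}$ is the mean clean reward of arm $k$ in round $t$.

**Theorem 2 (Lower bounds).** *Let $T>K\ge2$.*

*(i) For every $h\ge1$, there is a law with $H\le4h$ under which every policy has regret at least $\frac18\min\{T,h\sqrt{KT}\}$ on some stochastic instance satisfying Assumptions 1 and 2.*

*(ii) There is a law with $H\le16$, depending on $T/K$, under which every policy has regret at least $\frac1{192}\sqrt{KT}\log(T/K)$ on some such instance.*

*(iii) Suppose the noise variables are independent, symmetric and satisfy $\Pr(\xi_t=0)\ge1/2$, but their laws may vary with $t$ in an unknown way. Then every policy has regret at least $T/22$ on some two-armed instance with deterministic reward sequences in $[0,1]$.*

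*Parts (i) and (ii) hold even if the policy knows $\nu$.*

Proof in Appendix B.

## 5 Limitations

The learner must know the horizon and the scale of the clean rewards. Heavy tails that depend on the action are not covered. Nor are time-varying noise laws, which Anonymous [2026] permits in the symmetric linear case; Theorem 2(iii) rules out a general reduction for them.

The exponent $C_\varepsilon$ from our proof is large, and the optimal power of the logarithm remains open. The dependence on $H$ is optimal in the worst case, but not necessarily for each law. Computation is counted in exact real arithmetic, and we report no experiments.

## A Upper-Bound Proofs

### A.1 Standing notation and elementary estimates

For the analysis, draw all of $\omega_1,\dots,\omega_T$ in advance and include them in $\mathcal G_1$.

**Analyticity.** By Assumption 1, $\psi_t$ extends analytically to $|z|<1$, with $\psi_t(0)=1$ and $\psi_t'(0)=i\mu_t$. Convexity gives $e^{|z||x|}-1\le|z|(e^{|x|}-1)$ on this disc. Hence

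$$|\psi_t(z)-1|\le2|z|,\qquad|\bar\psi_t(z)-1|\le2|z|. \tag{7}$$

On $I$, both functions are within $1/8$ of $1$. We also use $|\operatorname{Log}(1+x)|\le|x|/(1-|x|)$ for $|x|<1$.

**Concentration.** By Assumption 2, $\mathbb E[e^{i\omega r_s}\mid\mathcal G_s]=\varphi(\omega)\psi_s(\omega)$. Apply Azuma–Hoeffding to the real and imaginary parts, each of which has range $2$. This gives, for each $j$ and $t$,

$$\mathbb P\big(|\Phi_t(\omega_j)-\varphi(\omega_j)\bar\psi_t(\omega_j)|>\alpha_t\big)\le4e^{-\ell}.$$

The event

$$\mathcal C=\big\{|\Phi_t(\omega_j)-\varphi(\omega_j)\bar\psi_t(\omega_j)|\le\alpha_t\text{ for all }j,t\le T\big\}$$

therefore has probability at least $1-4T^2e^{-\ell}=1-\delta/2$.

**Lemma 2 (Differentiation error).** *Let $F$ be analytic near the disc $|z|\le1/4$ and bounded by $4$ on it, with $F(-\omega)=\overline{F(\omega)}$ for real $\omega$. Every rule satisfies*

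$$\Big|\sum_j\lambda_j\operatorname{Im}F(\omega_j)-\frac{F'(0)}{i}\Big|\le\frac2T\sum_j|\lambda_j|.$$

*Proof.* For real $\omega$, we have $\operatorname{Im}F(\omega)=(F(\omega)-F(-\omega))/(2i)$. This is an odd power series with linear coefficient $F'(0)/i$. By Cauchy's estimate, its term of degree $k$ has modulus at most $4\cdot4^{-k}$ on $I$. The terms of degree above $2n$ thus sum to at most $2\cdot16^{-n}\le2/T$ in modulus. Apply (3) to the remaining terms. □

### A.2 Proof of Lemma 1

Let $m$ be the measure $|\varphi(x)|^2dx$, and put $N(w)=m([-w,w])$, so that $0<N(w)\le2w$. A *scale* is a number in $\{2^{-4},2^{-5},\dots\}$. Set

$$\eta=\frac{\varepsilon}{2(1+\varepsilon)}\le\frac14,\qquad \gamma=\frac\eta{65},\qquad k=\Big\lceil\frac{3\log(2n/\gamma)}{\gamma\eta}\Big\rceil.$$

Then $2^k\le n^{C_\varepsilon}$.

**Step 1 (positive definiteness).** Let $\Lambda(x)=(1-|x|/w)_+$ and $Z=\xi-\xi'$. The Fourier transform of $\Lambda$ is

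$$\widehat\Lambda(y)=w\Big(\frac{\sin(wy/2)}{wy/2}\Big)^2\ge0.$$

Since $|\varphi(x)|^2=\mathbb Ee^{ixZ}$, for every $x_0$ we have

$$\int\Lambda(x-x_0)\,dm(x)=\mathbb E\big[e^{ix_0Z}\widehat\Lambda(Z)\big]\le\mathbb E\widehat\Lambda(Z)=\int\Lambda\,dm\le N(w).$$

Three translates of $\Lambda$ sum to $1$ on any given interval of length $2w$. Consequently,

$$m(J)\le3N(w)\ \text{ for every interval $J$ of length }2w,\qquad N(2^jw)\le3\cdot2^jN(w). \tag{8}$$

Moreover, $\widehat\Lambda(y)\ge w/2$ for $|wy|\le1$. Hence $N(w)\ge wq(\sigma)/2$ whenever $w\sigma\le1$.

**Step 2 (the top scale).** Let the scale $a$ maximize $N(w)/w^{2\eta}$. A maximizer exists because this ratio tends to zero with $w$. Given $\sigma\ge1$, choose the scale $w\in(1/(32\sigma),1/(16\sigma)]$. Using $2\eta(1+\varepsilon)=\varepsilon$ and $N(a)\le2a$,

$$2N(a)\ge\frac{N(a)^{1+\varepsilon}}{a^\varepsilon}\ge\frac{N(w)^{1+\varepsilon}}{w^\varepsilon}\ge\frac{w\,q(\sigma)^{1+\varepsilon}}4\ge\frac{q(\sigma)^{1+\varepsilon}}{128\sigma}.$$

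Thus $N(a)\ge1/(256H)$. Define

$$w_*=2^{-k}a,\qquad\kappa^2=\frac{N(a)}{24a}\le\frac1{12}.$$

Then $w_*\kappa^2=2^{-k}N(a)/24\ge1/(Hn^{C_\varepsilon})$, as required. By (8), every scale $w\le a$ satisfies

$$N(w)\ge\frac{wN(a)}{3a}=8w\kappa^2. \tag{9}$$

**Step 3 (many record scales).** Let $G(w)$ be the maximum of $N(w')/(w')^\eta$ over scales $w'\le w$. Call $w$ a *record* if this maximum is attained at $w$.

For $w'\le a$, the choice of $a$ gives $N(w')/(w')^\eta\le(w'/a)^\eta N(a)/a^\eta$. So $a$ is a record, and $G(a)\ge2^{k\eta}G(w_*)$.

If $w$ is not a record, then $G(w)=G(w/2)$. If it is a record, then $G(w)\le6G(w/2)$ by (8). Hence at least $k\eta\log2/\log6\ge k\eta/3$ of the scales $a,a/2,\dots,2w_*$ are records.

**Step 4 (contraction at a record).** Let $f\not\equiv0$ satisfy the hypothesis of the lemma. Put $h(w)=\max_{|z|\le w}\log^+|f(z)|$, where $z$ is complex. We claim that

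$$h(w)\le(1-\gamma)h(2w)\qquad\text{for every record }w\in[w_*,a]. \tag{10}$$

Consider the compact set $E=\{x\in[-w,w]:|f(x)|\le1\}$. The part of $[-w,w]\setminus E$ where $|\varphi|<\kappa$ has $m$-measure at most $2w\kappa^2$. Since $|f|$ and $|\varphi|$ are even, the remaining part has Lebesgue measure, and hence $m$-measure, at most $2w_*\kappa^2$. By (9), $m(E)\ge N(w)/2$.

Let $\pi$ be $m$ restricted to $E$ and normalized to a probability measure. By (8) and the record property, every interval $J$ of length $2w\cdot2^{-j}$, with $j\ge0$, satisfies

$$\pi(J)\le\frac{6N(2^{-j}w)}{N(w)}\le6\cdot2^{-j\eta}. \tag{11}$$

Rescale the variable so that $w=1$. On the disc $|z|<2$, define the Green potential

$$U(z)=\int\log\left|\frac{4-zx}{2(z-x)}\right|d\pi(x).$$

It is nonnegative, harmonic off $E$, and tends to zero at the circle $|z|=2$. The integrand is at most

$$\log\frac3{|z-x|}\le\log3+\sum_{j\ge0}\mathbf 1\{|z-x|\le2^{-j}\}.$$

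So (11) gives $U\le\log3+6/(1-2^{-\eta})\le13/\eta$ throughout the disc. For $|z|\le1$ and $x\in[-1,1]$, the pseudo-hyperbolic distance $|2(z-x)/(4-zx)|$ is at most $4/5$. Hence $U(z)\ge\log(5/4)>1/5$ for $|z|\le1$.

The function

$$\log|f(z)|-h(2)\big(1-\eta U(z)/13\big)$$

is subharmonic on $\{|z|<2\}\setminus E$. Its upper limit is nonpositive at the circle, by the definition of $h(2)$. It is also nonpositive at $E$, because $|f|\le1$ there and $\eta U/13\le1$. By the maximum principle, the function is nonpositive on the whole domain.

It follows that $\log|f(z)|\le(1-\eta/65)h(2)$ for $|z|\le1$ outside $E$. On $E$ the same bound is trivial. This proves (10).

**Step 5 (iteration).** Since $f$ has degree less than $2n$, the maximum principle for its reversed polynomial gives $h(2a)\le h(a)+2n\log2$. Combined with (10) at $a$, this yields $h(2a)\le2n/\gamma$.

The function $h$ is nondecreasing. Steps 3 and 4 therefore give

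$$h(w_*)\le(1-\gamma)^{k\eta/3}\,\frac{2n}\gamma\le1.$$

By Cauchy's estimate, $|f'(0)|\le e/w_*\le3/w_*$. □

### A.3 Proof of Proposition 1

Take $w_*,\kappa$ from Lemma 1, and set

$$A=\frac1{w_*\kappa^2}\le Hn^{C_\varepsilon},\qquad t_*=\lceil6\cdot10^4\,n\ell A^2\rceil.$$

Since $n\le\ell$ and $\ell>4$, it suffices to show that $t_0\le t_*$ with probability at least $1-\delta$. We may assume $t_*<T$.

**The sampled frequencies suffice.** Let $\Omega=\{\omega\in I:|\varphi(\omega)|\ge\kappa\}$ and $s=1/(4nA)$. Partition $I$ into consecutive intervals, called cells, each meeting $\Omega$ in measure $s$, except that the last may meet it in less. Call a cell *full* if this measure equals $s$.

There are at most $1/s\le T$ full cells. The probability that some full cell contains no point of $\Omega\cap\{\omega_1,\dots,\omega_{t_*}\}$ is at most $Te^{-16st_*}\le Te^{-\ell}\le\delta/2$. Suppose that this does not happen.

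Let $f$ be an odd real polynomial of degree less than $2n$, with $|f|\le1$ at these sampled points of $\Omega$. The even polynomial $f^2-1$ has fewer than $2n$ positive roots. Thus $\{\omega\in I:|f(\omega)|>1\}$ is a union of at most $2n$ intervals.

None of these intervals contains a full cell, so each meets at most two cells. Their union meets $\Omega$ in measure at most $4ns=w_*\kappa^2$, and Lemma 1 applies. By homogeneity, every odd real polynomial of degree less than $2n$ satisfies

$$|f'(0)|\le\frac3{w_*}\max_{j\le t_*:\ \omega_j\in\Omega}|f(\omega_j)|.$$

By Hahn–Banach, there is a rule supported on these frequencies with $\sum_j|\lambda_j|\le3/w_*$.

**The rule passes the test.** The choice of $t_*$ gives $\alpha_{t_*}\le w_*\kappa/120$. On $\mathcal C$, each frequency of the rule satisfies

$$|\Phi_{t_*}(\omega_j)|\ge\tfrac78\kappa-\alpha_{t_*}\ge\kappa/2\ge20\alpha_{t_*}.$$

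Therefore

$$\sum_j\frac{|\lambda_j|}{|\Phi_{t_*}(\omega_j)|}\le\frac6{w_*\kappa}\le\frac1{20\alpha_{t_*}},$$

which is (4). The total failure probability is at most $\delta$. □

### A.4 Proof of Proposition 2

If $t_0=T$, take $c=0$; there is nothing to prove. Otherwise put $B=1/(20\alpha_{t_0})$. All sums below run over the retained frequencies. By (4) and $|v_j|\le1$,

$$\sum_j|\lambda_j|\le\sum_j\frac{|\lambda_j|}{|v_j|}\le B. \tag{12}$$

Define

$$c_0=\sum_j\lambda_j\operatorname{Im}\operatorname{Log}\frac{\varphi(\omega_j)}{v_j}.$$

Let $c=c_0$ if this is defined and lies in $[-2,2]$, and let $c=0$ otherwise. We work on $\mathcal C$.

**Step 1 (relative errors).** Fix $j$ and omit the argument $\omega_j$. By (4), $|\varphi\bar\psi_{t_0}|\ge\frac{19}{20}|v_j|$. By (7), for every $s\ge t_0$,

$$|\varphi\bar\psi_s|\ge\tfrac79\cdot\tfrac{19}{20}|v_j|\ge\tfrac23|v_j|.$$

We can therefore write

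$$\Phi_s=\varphi\bar\psi_s(1+x_s),\qquad|x_s|\le\frac{3\alpha_s}{2|v_j|}\le\frac3{40}. \tag{13}$$

The quantity $W_s=\operatorname{Log}\bar\psi_s+\operatorname{Log}(1+x_s)$ has modulus at most $\frac17+\frac3{37}<\frac14$. Hence no branch is crossed in the identities

$$\operatorname{Log}(\Phi_s/v_j)=W_s-W_{t_0},\qquad\operatorname{Log}(\varphi/v_j)=-W_{t_0}.$$

In particular, the fallback $u_t=0$ is never triggered on $\mathcal C$.

**Step 2 (the offset).** By (7), Lemma 2 applies to $\operatorname{Log}\bar\psi_{t_0}$, whose derivative at zero has modulus at most $\log3$. Also, $|\operatorname{Log}(1+x_{t_0})|\le2\alpha_{t_0}/|v_j|$. Since $2/T\le\alpha_s$ for all $s\le T$, (12) gives

$$|c_0|\le\log3+3B\alpha_{t_0}=\log3+\tfrac3{20}<2.$$

Thus $c=c_0$.

**Step 3 (the bias).** Let $F_t=\psi_t/\bar\psi_{t-1}+\operatorname{Log}\bar\psi_{t-1}$. By (7), $|F_t|\le3+1$ on $|z|\le1/4$. The function has the conjugate symmetry required by Lemma 2, and $F_t'(0)=i\mu_t$.

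In (5), only $r_t$ is not $\mathcal G_t$-measurable. Taking the conditional expectation and substituting (13) gives

$$\mathbb E[u_t\mid\mathcal G_t]=c+\sum_j\lambda_j\operatorname{Im}\left[F_t-\frac{\psi_t}{\bar\psi_{t-1}}\cdot\frac{x_{t-1}}{1+x_{t-1}}+\operatorname{Log}(1+x_{t-1})\right](\omega_j).$$

The last two terms in the bracket have total modulus at most

$$\big(\tfrac97+1\big)\tfrac{40}{37}\,|x_{t-1}|\le\frac{4\alpha_{t-1}}{|v_j|}.$$

By Lemma 2 and (12),

$$\big|\mathbb E[u_t\mid\mathcal G_t]-\mu_t-c\big|\le5B\alpha_{t-1}=\frac14\sqrt{\frac{t_0}{t-1}}.\qquad\square$$

### A.5 Proof of Theorem 1

**The ideal law.** For $t>t_0$, let $b_t=\mathbb E[u_t\mid\mathcal G_t]-\mu_t-c$. This is a function of the history, computed from the conditional law of $(X_t,\xi_t)$.

The fallback in Algorithm 1 and (12) imply that, on every path,

$$|u_t|\le(e^{1/2}+\tfrac12)B\le3B,\qquad |b_t|\le3B+4.$$

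We have $B\le\sqrt{t_0}/40$, and (4) forces $t_0\ge1600\ell$. Hence both $|u_t|$ and $|u_t-b_t|$ are at most $6B+6\le M/2$.

Define $\mathbb Q$ by drawing $Y_t\in\{-M,M\}$ with mean $u_t-b_t$ instead of $u_t$. Leave every other conditional law unchanged. Then $\mathbb E_{\mathbb Q}[Y_t\mid\mathcal G_t]=\mu_t+c$.

**The likelihood ratio.** We have

$$\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{t>t_0}Z_t,\qquad Z_t=\log\frac{1+u_tY_t/M^2}{1+(u_t-b_t)Y_t/M^2}.$$

The numerator and denominator lie in $[1/2,3/2]$, so $|Z_t|\le2|b_t|/M$. Given everything before the draw of $Y_t$, the $\mathbb P$-mean of $Z_t$ is a Kullback–Leibler divergence. It is at most the corresponding $\chi^2$ divergence,

$$\frac{b_t^2/M^2}{1-(u_t-b_t)^2/M^2}\le\frac{4b_t^2}{3M^2}.$$

Let $\beta_t=\frac14\sqrt{t_0/(t-1)}$ and $Z_t'=Z_t\mathbf 1\{|b_t|\le\beta_t\}$. Since $M=2\ell\sqrt{t_0}$,

$$V:=\sum_{t=t_0+1}^T\frac{\beta_t^2}{M^2}\le\frac{t_0\log T}{16M^2}\le\frac1{64\ell}.$$

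Conditionally on the pilot, Azuma–Hoeffding gives

$$\mathbb P\Big(\sum_tZ_t'>\tfrac43V+\tfrac12\Big)\le\exp\Big(-\frac1{32V}\Big)\le e^{-2\ell}\le\frac\delta2.$$

By Proposition 2, $Z_t'=Z_t$ for all $t$ with probability at least $1-\delta/2$. Since $\frac43V+\frac12<\log2$, we have $d\mathbb P/d\mathbb Q\le2$ outside an event of $\mathbb P$-probability at most $\delta$. This proves (6). □

**Remark 1 (Symmetric noise).** If $\nu$ is symmetric about zero, then $\varphi$ is real. On $\mathcal C$, the argument of $\varphi(\omega_j)/v_j$ has modulus below $1/4$, so

$$c_0=-\sum_j\lambda_j\arctan(\operatorname{Im}v_j/\operatorname{Re}v_j).$$

The learner can compute this number, replace it by zero if it is undefined or outside $[-2,2]$, and subtract it from $u_t$. The bound $6B+6$ above still holds, and Theorem 1 follows with $c=0$.

### A.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $R'$ be the regret after the pilot. Under $\mathbb Q$ and conditionally on the pilot, $M$ and $c$ are constants, so the base guarantee applies. By (6), $\mathbb P(R'>R(M))\le3\delta$. The pilot costs at most $3t_0$, and Proposition 1 completes the first claim.

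For the second claim, apply (6) to the events $\{R'>x,\ M\le M_*\}$ and integrate over $x\in[0,3T]$. This gives

$$\mathbb E_{\mathbb P}\big[R'\mathbf 1\{M\le M_*\}\big]\le2R(M_*)+3\delta T.$$

On $\{M\le M_*\}$ the pilot costs at most $3M_*^2$. The event $\{M>M_*\}$ contributes at most $3\delta T$. □

*Proof of Corollary 2.* When $M\le M_*$, the pilot costs at most $3\min\{M_*^2,T\}\le3M_*\sqrt T$, which is absorbed in (a)–(d). It remains to give base algorithms for feedback in $\{-M,M\}$ with mean $\mu_t+c$. Such feedback has conditionally $M$-sub-Gaussian noise.

(a) For arm $k$, use the features $(y_{k,t}/L,1)$ and the parameter $(L\theta_k,c)$, whose norm is at most $3$. The ridge confidence ellipsoids of Abbasi-Yadkori et al. [2011, Theorem 2] are valid for adaptive features and have radius $\widetilde{\mathcal O}(M\sqrt d)$. Use one ellipsoid per arm, at failure level $\delta/K$, and play optimistically. By their elliptical potential lemma, the $T_k$ pulls of arm $k$ cost $\widetilde{\mathcal O}(Md\sqrt{T_k})$. Finally, $\sum_k\sqrt{T_k}\le\sqrt{KT}$.

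(b) The BOSE algorithm [Krishnamurthy et al., 2018] has regret $\widetilde{\mathcal O}(d'\sqrt T)$ with probability $1-\delta$ in dimension $d'$. It allows adaptive contexts and an adaptive action-independent confounder. It requires the parameter and features to have norm at most $1$, and the confounder and centred noise to be bounded by $1$.

Stack the vectors $L\theta_k$, so that $d'=Kd$, and place $y_{k,t}/L$ in block $k$. Treat $c$ plus the conditional mean of $\zeta_t$ as the confounder. Dividing the feedback by $2M+\sqrt K$ meets all the boundedness conditions and gives the claim.

(c) For adaptive rewards in $[0,1]$, Exp4.P [Beygelzimer et al., 2011], with the uniform policy added, has regret $\mathcal O(\sqrt{KT\log(N/\delta)})$ with probability $1-\delta$. Apply it to $(Y_t+M)/(2M)$, regarding the feedback of all arms as drawn before the action. Azuma–Hoeffding and a union bound over policies replace realized feedback by conditional means, at cost $\mathcal O(M\sqrt{T\log(N/\delta)})$. The offset cancels.

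(d) For independent rewards in $[0,1]$ and any initial state, UCRL2 [Jaksch et al., 2010] has regret $\mathcal O(DN\sqrt{KT\log(T/\delta)})$ with probability $1-\delta$. A two-point law is determined by its mean. Under $\mathbb Q$, the values $(Y_t+M)/(2M)$ are therefore Bernoulli rewards of an MDP with the original transitions. Rescale, and pass to conditional means as in (c).

(e) UCB1 [Auer et al., 2002a], applied to the same Bernoulli rewards, has expected regret $\mathcal O\big(M^2\log T\sum_{k:\Delta_k>0}1/\Delta_k\big)$ in the original units. Use the second part of Corollary 1 with $\delta=1/T$. The additive terms are absorbed because every gap is less than $3$. □

## B Lower-Bound Proofs

*Proof of Theorem 2.* Parts (i) and (ii) use the standard change-of-measure argument [Auer et al., 2002b]. In the null instance, every arm has clean reward zero, and some arm $j$ is pulled at most $T/K$ times in expectation.

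Give that arm a clean reward with mean $\Delta$, chosen so that the divergence of its null observation law from its new one is at most $K/(8T)$. By the chain rule and Pinsker's inequality, the two transcripts have total variation distance at most $1/4$. In the new instance, arm $j$ is then pulled at most $T/K+T/4\le3T/4$ times in expectation. The regret is at least $T\Delta/4$.

**(i)** Take $\nu=\mathcal N(0,h^2)$. Then $q(h)>1/2$, so $H\le4h$. Give arm $j$ the constant reward $\Delta=\min\{1,\frac h2\sqrt{K/T}\}$. The divergence is $\Delta^2/(2h^2)\le K/(8T)$, and the bound follows.

**(ii)** Set $R=\frac12\log(T/K)$ and $s=\frac1{12}\sqrt{K/T}$. Let $\nu$ be the equal mixture of an atom at zero and the density $p(x)=e^{-|x|/R}/(2R)$. Then $q(1)\ge1/4$, so $H\le16$.

Let the clean reward of arm $j$ be uniform on $[0,R]$ with probability $s$, and zero otherwise. Its mean is $\Delta=sR/2$, and $\mathbb Ee^{|X|}\le1+se^R\le3$. Its observation law is $(1-s)\nu+s\nu'$, where $\nu'$ is $\nu$ convolved with that uniform law.

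The law $\nu'$ has a density bounded by

$$\frac{\mathbf 1_{[0,R]}(x)}{2R}+\frac e2\,p(x)\le3e\cdot\frac{p(x)}2.$$

Hence $g=d\nu'/d\nu\le9$. Bounding the divergence by $\chi^2$ gives

$$\mathrm{KL}\big(\nu\,\|\,(1-s)\nu+s\nu'\big)\le\int\frac{s^2(1-g)^2}{1-s+sg}\,d\nu\le2s^2\Big(\int g^2d\nu-1\Big)\le16s^2\le\frac K{8T}.$$

The regret is at least $TsR/8=\frac1{192}\sqrt{KT}\log(T/K)$.

**(iii)** Draw hidden independent fair bits $\tau_t,\tau_t'$. If $\tau_t=0$, let $\xi_t=0$. If $\tau_t=1$, let $\xi_t$ be zero or $\mathcal N(0,T^2)$ with equal probabilities. Arm 2 always pays $3/8$. Arm 1 pays $\tau_t$ in environment A and $(1-\tau_t)\tau_t'$ in environment B.

Averaged over the bits, arm 1 has mean $1/2$ in A and $1/4$ in B. In both environments, its observation is $0$ with probability $1/2$ and $1$ with probability $1/4$. Otherwise it is $\mathcal N(1,T^2)$ in A and $\mathcal N(0,T^2)$ in B. Observations of arm 2 have the same law in both environments.

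Each round thus contributes at most $1/(4T)$ in total variation, so the transcripts differ by at most $1/4$. Let $N_k$ be the number of pulls of arm $k$. The two regrets sum to

$$\tfrac18\big(\mathbb E_AN_2+\mathbb E_BN_1\big)\ge\frac{3T}{32}.$$

One of them is at least $3T/64\ge T/22$. Some fixed realization of the bits has regret at least this average. For that realization the rewards are deterministic, and the noise variables are independent, symmetric, and zero with probability at least $1/2$. □
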